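# The Price of Private Routes in Hub-Based Platoon Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trucks form platoons by waiting for each other at hubs, but a coordinator may not know where they go after the next road segment. This paper determines how much that ignorance can cost. The cost of a policy is its waiting cost plus the platooning benefit forgone by platoon leaders, and the benchmark knows all arrivals and routes. We assume deterministic travel times, unlimited platoon lengths, and arrivals with known time-varying means that are Poisson or satisfy a second-moment condition. We consider networks whose clocks can be aligned with the travel times, with a bounded number of exceptions per route. These include all trees and all networks in which a trip changes highway a bounded number of times. The worst-case cost ratio is shown to be $\Theta(\log\rho/\log\log\rho)$, where $\rho$ is the largest peak-to-average traffic ratio of a route. The upper bound does not depend on the size of the network and is attained by a polynomial-time policy without communication. The lower bound holds on a hub-and-spoke network, even for a central coordinator that knows all arrival times. On a single corridor with memoryless exits, the dependence on $\rho$ disappears, although maximizing the reward hub by hub can lose a factor of order $\sqrt H$ on $H$ hubs.

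## I. Introduction

### A. Motivation

A truck that follows another closely saves fuel, and hubs along the road let trucks wait for partners. Coordinating this waiting would be easiest if carriers disclosed their schedules and routes, but such information is commercially sensitive. The designer of a platooning service therefore needs to know which information is worth asking for.

Johansson, Nekouei, Sun, Johansson and Mårtensson [1] studied this question on a corridor where trucks join at time-varying rates and leave at random. In a simulation with three hubs, their decentralized policies earned within about 8% of a centralized policy. They gave no guarantee for long corridors and left general networks to future work.

The difficulty is that platoons split. A short delay is harmless to a truck that is about to leave, but it can make another truck miss a valuable platoon downstream. A coordinator that does not know the routes cannot tell these trucks apart.

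### B. Related work

Release rules for one hub with random arrivals were derived in [2], [3]. The threshold policies in [1] are optimal for the reward of one hub under independence assumptions, but not for the total reward. Platoon scheduling on trees with known routes and schedules was studied in [4].

The closest guarantees come from aggregation with delays. For stationary Poisson requests on a rooted tree, Mari et al. [5] obtained a constant ratio between the expected online and offline costs. Lu, Ren and Liu [6] reduced the ratio to below 2.111 and allowed each request to need any prescribed set of resources. In both works the rates are constant, a request reveals all its needs on arrival, and it is served at a single instant. We remove all three restrictions, at the expense of much larger constants.

Several of our tools are classical. Nested periods go back to Roundy [7]. Nagarajan and Shi [8] rounded time windows to powers of a large base and obtained an $O(\log T/\log\log T)$ approximation for deterministic inventory problems with $T$ periods. We use the same device. Their bound was later improved to $O(\log\log T)$ [9], whereas ours is an information barrier and cannot be improved. Our corridor algorithm uses a balancing rule familiar from acknowledgment problems [10]. It also shares with [11] the idea of solving single-stage problems and then uncrossing their solutions.

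### C. Contributions

The following results hold in the model of Section II.

- We construct a decentralized policy whose cost is $O(\kappa(\sigma+1)\log\rho/\log\log\rho)$ times the clairvoyant cost as $\rho\to\infty$, and $O(\kappa(\sigma+1))$ times that cost for bounded $\rho$. Here $\kappa$ is a moment constant, equal to one for Poisson arrivals, and $\sigma$ is the largest number of clock changes on a route.
- We prove a matching $\Omega(\log\rho/\log\log\rho)$ lower bound with $\kappa=1$ and $\sigma=0$. It applies to every policy that lacks advance route information. Sharing release decisions and arrival times thus does not improve the worst-case order.
- For the corridor of [1], with memoryless exits, we compute a timetable with ratio at most $136\kappa$, however the arrival means vary. We also show that hub-by-hub maximization has no constant guarantee.

### D. Outline

Section II gives the model. Section III develops the decentralized policy for networks, and Section IV gives the lower bound. Section V treats the corridor, and Section VI concludes. The longer proofs are in the appendices.

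## II. System model

The hubs are the vertices of a finite directed graph, and time is discrete. Link $e$ has an integer travel time $\tau_e\ge1$ and a benefit $b_e>0$. A *route* is a path that repeats no link. Let $X_{r,t}$ be the number of trucks with route $r$ that enter at time $t\in\{1,\dots,T\}$. The routes and the means $\lambda_r(t)=\mathrm E[X_{r,t}]$ are given.

A truck may wait before each link and must eventually complete its route. Trucks released on the same link at the same time form a platoon. We use the piecewise-linear reward of [1]: a platoon of $u\ge1$ trucks on $e$ earns $b_e(u-1)$, and each waiting truck costs $c>0$ per step. The expected reward equals $G-J$, where $G=\sum_e b_e\mathrm E[\text{trucks on }e]$ does not depend on the policy and

$$J=\sum_e b_e\,\mathrm E[\text{platoons on }e]+c\,\mathrm E[\text{total waiting time}].$$

We call $J$ the *cost*. The *clairvoyant cost* $J^*$ is the expected minimum cost when all $X_{r,t}$ are known in advance.

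*Remark.* All ratios in this paper concern the cost. If the clairvoyant reward is $(1-\varepsilon)G$, then $J\le CJ^*$ gives a reward of at least $(1-C\varepsilon)G$.

**Assumption 1.** There is $\kappa\ge1$ such that every sum $N=\sum f_{r,t}X_{r,t}$ with fixed weights $f_{r,t}\in[0,1]$ and mean $\mu$ satisfies $\mathrm E[N^2]\le\kappa(\mu^2+\mu)$.

Independent Poisson arrivals satisfy this with $\kappa=1$. It also holds if the entry counts are independent, their variances are at most $\kappa$ times their means, and trucks choose routes independently.

Two further parameters enter the results. The *peak-to-average ratio* is

$$\rho=\max_r\frac{\max_t\lambda_r(t)}{\frac1T\sum_t\lambda_r(t)}\in[1,T],$$

where routes without traffic are ignored. Next, give each link an integer clock offset $\phi_e$. Passing from link $e$ to link $f$ is a *clock change* if $\phi_f\ne\phi_e+\tau_e$. We fix the offsets and let $\sigma$ be the largest number of clock changes on a route.

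*Remark.* A corridor, or any tree of one-way roads, admits $\sigma=0$. A tree of two-way roads admits $\sigma\le1$ for routes without U-turns: align the links toward a root, and separately those away from it. In any network partitioned into one-way highways, aligning each highway makes $\sigma$ at most the number of highway changes per trip.

A *history* is a pair $v=(\pi,t)$, where $\pi$ is a nonempty initial part of a route. Its trucks are those that enter at $t$ and whose route begins with $\pi$. Let $\lambda_v$ be their expected number, and let $\bar\lambda_v$ be the expected number whose whole route is $\pi$. We consider only histories with $\lambda_v>0$. Let $e(v)$ be the last link of $\pi$, and let $s_v$ be the time at which these trucks start $e(v)$ if they never wait. We choose the horizon so that $s_v\le T$ for all $v$.

We distinguish three classes of policies, each contained in the previous one.

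- A *route-blind policy* may be centralized and randomized, and may know every truck's entry time and first link in advance. It learns what a truck does at the end of a link only after releasing the truck on that link.
- A *plan* releases the trucks of each history $v$ on $e(v)$ at a fixed feasible time $z_v$. A truck can follow it from a public table, so no communication is needed.
- A *timetable* fixes a set of times for each link and releases all waiting trucks at these times. It is a decentralized threshold policy in the sense of [1], with thresholds in $\{1,\infty\}$.

Routing is *memoryless* if there are probabilities $p_{ef}$ with $\lambda_{(\pi f,t)}=p_{ef}\lambda_{(\pi,t)}$ whenever $\pi$ ends with $e$. To evaluate a plan, we choose a finite set $Z_e$ of *reserved* times for each link and put

$$\Psi=c\sum_v\bar\lambda_v(z_v-s_v)+\sum_e b_e\Big(|Z_e|+\sum_{v:\,e(v)=e,\ z_v\notin Z_e}\lambda_v\Big).$$

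**Lemma 1.** *A plan has cost at most $\Psi$. If routing is memoryless, dynamic programming gives a timetable with cost at most $\Psi$.*

*Proof:* See Appendix A.

## III. Decentralized release policy: networks

We first decide how much delay each history can tolerate, without requiring the departures on consecutive links to connect. We then turn the tolerances into a feasible plan.

### A. Delay tolerances

A *certificate* consists of a set of *markers* $Y_e\subseteq\{1,\dots,T\}$ for each link and a *tolerance* $\delta_v\in\{0,\dots,T-1\}$ for each history. Tolerances must not decrease when a history is extended. A history is *uncovered* if $[s_v,s_v+\delta_v]$ contains no marker of $e(v)$. The value of the certificate is

$$\Phi=c\sum_v\bar\lambda_v\delta_v+\sum_e b_e\Big(|Y_e|+\sum_{v\text{ uncovered},\ e(v)=e}\lambda_v\Big).$$

**Lemma 2.** *Under Assumption 1, a certificate with $\Phi\le48\kappa J^*$ can be computed from the means by linear programming.*

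*Proof:* See Appendix B.

### B. Release rule

For an initial part $\pi$, put $\lambda_\pi=\sum_t\lambda_{(\pi,t)}$. Its *pooled tolerance* $\delta_\pi$ is the largest integer $d$ such that the histories $(\pi,t)$ with tolerance at least $d$ have total mean at least $\lambda_\pi/2$. Thus $\delta_\pi$ is a median over the whole horizon.

**Algorithm 1** (with an integer base $M\ge2$).

1. Compute the certificate of Lemma 2 and the pooled tolerances.
2. For $v=(\pi,t)$, let $\Delta_v$ be the maximum of $\delta_v$ and of $\delta_{\pi'}$ over all initial parts $\pi'$ of $\pi$, including $\pi$.
3. Let $g_v$ be the least number in $\{1,M,M^2,\dots\}$ that exceeds $\Delta_v$.
4. Release the trucks of $v$ at the first feasible time $z$ such that $g_v$ divides $z-\phi_{e(v)}$.

Define

$$\Lambda(\rho)=\min_{M\ge2}\max\{3M,\ 4+\log_M(4\rho)\}.$$

Then $\Lambda(\rho)\le9$ for $\rho\le60$. Taking $M$ close to $\ln\rho/(\ln\ln\rho)^2$ gives $\Lambda(\rho)\le(1+o(1))\ln\rho/\ln\ln\rho$.

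**Theorem 1.** *Consider any network under Assumption 1. With a minimizing base $M$, Algorithm 1 gives a plan with*

$$J\le48\kappa(\sigma+2)\Lambda(\rho)\,J^*.$$

*It runs in time polynomial in $T$ and the size of the input, with the routes listed. If routing is memoryless, a timetable achieves the same bound.*

*Proof:* See Appendix C.

The bound does not otherwise depend on the number of hubs, the horizon, the traffic volume or the benefits. The pooled tolerances are what replace $T$ by $\rho$. They ensure that only periods within a range of ratio $4\rho$ need separate treatment on any one link.

## IV. Distributed and centralized release policies

The next theorem shows that communication between hubs cannot remove the growth in $\rho$.

**Theorem 2.** *For every integer $n\ge2$, there is a hub-and-spoke network with independent Poisson arrivals, routes of at most two links, $\sigma=0$ and $\rho\le T=n^{3n+3}$, on which every route-blind policy has*

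$$J\ge\frac n{13}\,J^*.$$

*Proof:* See Appendix D.

In this network, a few trucks on each feeder road continue to an expensive trunk road. A coordinator that can identify them releases them at once and lets the others wait. A route-blind coordinator must either release many trucks at once or delay the continuing ones. Different feeders cause delays of very different lengths, and each length forces a separate trunk platoon or an equally costly wait.

**Corollary 1.** *Fix $\kappa\ge1$ and a bound on $\sigma$. Over instances with peak-to-average ratio at most $\rho$, the worst-case ratio of the best route-blind cost to $J^*$ is $\Theta(\log\rho/\log\log\rho)$ as $\rho\to\infty$. The same holds for the best plan. Over instances with horizon at most $T$, both ratios are $\Theta(\log T/\log\log T)$.*

*Proof:* Use Theorem 1 and $\rho\le T$ for the upper bounds. For the lower bounds, use Theorem 2 with the largest $n$ such that $n^{3n+3}$ is at most $\rho$ or $T$, respectively. ∎

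The comparison policy in Appendix D needs no communication and no knowledge of future arrivals. It only asks each arriving truck whether it will continue. The loss in Theorem 2 is therefore due to route information alone.

## V. Decentralized release policy: the hub-corridor

In the corridor of [1], link $h\in\{1,\dots,H\}$ leaves hub $h$, and trucks may enter at every hub. After link $h$, a truck exits with a probability $l_h$ that does not depend on its past, and $l_H=1$. Routing is thus memoryless.

### A. Hub-by-hub maximization

The policies in [1] let each hub pursue its own reward. This ignores that a platoon keeps earning on later links. The following example is similar in spirit to the bounds for local aggregation rules in [12].

**Proposition 1.** *Let all links have benefit $b$, and let $H=n^2$. There are deterministic arrivals for which exact hub-by-hub maximization has cost at least $2b\sqrt H\,J^*/(3b+c)$.*

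*Proof:* Let $n$ trucks enter hub 1 at intervals of $P=\lfloor b/c\rfloor+1$ steps and travel the whole corridor. A platoon of $u>1$ trucks earns a hub $(u-1)b$ but costs it at least $(u-1)cP$, which is more. By induction, every hub releases every truck at once, at total cost $nHb$. Forming one platoon at hub 1 costs $Hb+cPn(n-1)/2\le H(3b+c)/2$. ∎

### B. Timetable for arbitrary time variation

**Theorem 3.** *Consider a corridor with memoryless exits under Assumption 1. For all $H$, $T$ and $\rho$, a timetable with $J\le136\kappa J^*$ can be computed from the means in time polynomial in $T$ and the size of the input.*

*Proof:* See Appendix E.

The construction divides the corridor into blocks over which the survival probability falls by a constant factor. A forward pass gives the trucks deadlines whose order never changes downstream. This can double the accumulated delay in each block, but the exits more than compensate. A backward pass then uses the common order to select connecting departures.

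## VI. Conclusion and future work

With a bounded number of clock changes per route and a bounded moment constant, the worst-case price of private routes is $\Theta(\log\rho/\log\log\rho)$. A policy without communication attains this order, and central coordination with known arrival times cannot improve it. On a corridor with memoryless exits, the price is bounded by a constant.

The constants are not optimized and do not explain the numerical gap reported in [1]. We have not shown that the dependence on $\sigma$ is necessary. The lower bound uses route shares that vary with time, so it remains open whether memoryless routing has a constant price on networks with forks. Random travel times and limits on platoon length are also not covered.

## Appendix A: Proof of Lemma 1

At most $|Z_e|$ platoons use $e$ at reserved times, and every other platoon contains a truck released at an unreserved time. This proves the first claim.

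For the second, consider one truck that is routed by $p_{ef}$. It pays $c$ per waiting step and $b_e$ for starting $e$ at a time outside $Z_e$. Put $V_e(s)=\infty$ for $s>\max_vz_v$, and otherwise

$$V_e(s)=\min\Big\{c+V_e(s+1),\ \ b_e\mathbf 1_{s\notin Z_e}+\sum_{f:\,p_{ef}>0}p_{ef}V_f(s+\tau_e)\Big\}.$$

The plan is one strategy for this truck, so

$$\sum_eb_e|Z_e|+\sum_{e,t}\lambda_{(e,t)}V_e(t)\le\Psi.$$

Let the timetable release on $e$ whenever the second term attains the minimum. Every truck then follows an optimal single-truck strategy, and the first claim bounds the cost by the left side. ∎

## Appendix B: Proof of Lemma 2

We first show that some certificate has value at most $16\kappa J^*$. Fix an optimal schedule for every realization of the arrivals.

*Tolerances.* Let $d_v$ be the least integer $d\ge0$ such that the expected number of trucks of $v$ with total waiting time above $d$ is at most $\lambda_v/2$. Let $\delta_v$ be the maximum of $d_{v'}$ over $v$ and the histories $v'$ that it extends, capped at $T-1$.

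Fix $d\ge0$. The minimal histories with $d_v>d$ have disjoint sets of trucks. In expectation, more than half the trucks of each wait longer than $d$. Hence

$$\sum_{v:\,\delta_v>d}\bar\lambda_v\le2\,\mathrm E[\text{trucks that wait longer than }d].$$

Summing over $d$ bounds $\sum_v\bar\lambda_v\delta_v$ by twice the clairvoyant's expected waiting time.

*Markers.* Fix a link $e$ and consider the windows $[s_v,s_v+d_v]$ of the histories with $e(v)=e$. Start with $y_0=-\infty$. Let $y_{i+1}$ be the least integer $y>y_i$ such that the histories with windows inside $(y_i,y]$ have total mean at least one. Stop when there is none, and let $m$ be the number of markers.

The windows after the last marker have total mean $\mu_\infty<1$. Those strictly between $y_i$ and $y_{i+1}$ have total mean below one. So the histories whose windows miss all markers have total mean at most $m+\mu_\infty$.

Take one of the intervals $(y_i,y_{i+1}]$, or the final unbounded interval. Let $N$, with mean $\mu$, count the trucks whose windows lie inside it. Let $N'\le N$ count those among them that wait at most their $d_v$. Then $\mathrm E[N']\ge\mu/2$, and $N'>0$ forces a platoon on $e$ in the interval. If $\mu>0$, the Cauchy–Schwarz inequality and Assumption 1 give

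$$\Pr(N'>0)\ge\frac{(\mu/2)^2}{\kappa(\mu^2+\mu)}\ge\frac{\min\{1,\mu\}}{8\kappa}.$$

Thus $2m+\mu_\infty\le16\kappa\,\mathrm E[\text{platoons on }e]$. Finally, move every marker later than $T$ to $T$. Since $1\le s_v\le T$, each history whose window contained a marker is covered. The resulting certificate has value at most $16\kappa J^*$.

*Computation.* Use nonnegative variables $x_{e,s}$ for $1\le s\le T$, $r_v$, and $w_{v,d}$ for $0\le d\le T-1$. Minimize

$$c\sum_{v,d}\bar\lambda_vw_{v,d}+\sum_{e,s}b_ex_{e,s}+\sum_vb_{e(v)}\lambda_vr_v$$

subject to $w_{v,T-1}=0$, to $w_{v',d}\ge w_{v,d}$ when $v'$ extends $v$, and to

$$w_{v,d}+r_v+\sum_{s=s_v}^{\min\{T,\,s_v+d\}}x_{e(v),s}\ge1\qquad\text{for all }v,d.$$

Every certificate gives a feasible solution of the same value, with $w_{v,d}=\mathbf 1_{\delta_v>d}$ and with $x$ and $r$ indicating markers and uncovered histories.

Conversely, take an optimal solution. Set $\delta_v=\min\{d:w_{v,d}<1/3\}$, which does not decrease under extension. Put a marker on $e$ at each $s$ where $\lfloor3\sum_{s'\le s}x_{e,s'}\rfloor$ increases. If $r_v<1/3$, the window of $v$ has $x$-mass above $1/3$, so $v$ is covered. Each term of the objective grows by a factor of at most three. ∎

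## Appendix C: Proof of Theorem 1

*Waiting.* Along a route, each period divides the next. On a stretch without clock changes, successive roundings of the clock time therefore equal one rounding to the last period. There are at most $\sigma+1$ stretches, so

$$0\le z_v-s_v\le(\sigma+1)(g_v-1)\le(\sigma+1)M\Delta_v.\tag{1}$$

Fix $d\ge1$. The minimal initial parts $\pi$ with $\delta_\pi\ge d$ have disjoint sets of trucks. In expectation, at least half the trucks of each end their trips with tolerance at least $d$. Hence

$$\sum_{v:\,\Delta_v\ge d}\bar\lambda_v\le3\sum_{v:\,\delta_v\ge d}\bar\lambda_v.$$

Summing over $d$ and using (1) bounds the waiting cost by $3(\sigma+1)Mc\sum_v\bar\lambda_v\delta_v$.

*Links.* Fix $e$ and put $m=|Y_e|$. If $m=0$, all histories on $e$ are uncovered and we reserve nothing. Otherwise put $P=T/m$. We reserve $z_v$ for every covered history on $e$ with $g_v>P/(4\rho)$, and consider three ranges of periods.

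1. *Short periods.* Suppose $v=(\pi,t)$ has $g_v\le P/(4\rho)$, so that $\delta_\pi+1\le P/(4\rho)$. The histories $(\pi,t')$ with tolerance at most $\delta_\pi$ have total mean at least $\lambda_\pi/2$. Such a history can be covered for at most $m(\delta_\pi+1)\le T/(4\rho)$ values of $t'$, and each has mean at most $\rho\lambda_\pi/T$. So the uncovered histories $(\pi,t')$ have total mean at least $\lambda_\pi/4$. It follows that the total unreserved mean on $e$ is at most four times the total uncovered mean.

2. *Intermediate periods.* At most $1+\log_M(4\rho)$ periods $g$ lie in $(P/(4\rho),P)$. By (1) and $\delta_v\le g_v-1$, a history with period $g$ that is covered by marker $y$ departs in
$$[\,y-(g-1),\ y+(\sigma+1)(g-1)\,].$$
This interval contains at most $\sigma+2$ times congruent to $\phi_e$ modulo $g$. These periods need at most $(\sigma+2)(1+\log_M(4\rho))m$ reserved times.

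3. *Long periods.* All periods are at most $MT$, so at most $2+\log_Mm\le2m$ of them satisfy $g\ge P$. By (1), each uses at most $T/g+\sigma+2$ times. The terms $T/g$ sum to at most $2m$. These periods need at most $3(\sigma+2)m$ reserved times.

Thus $|Z_e|\le(\sigma+2)(4+\log_M(4\rho))m$. Combining the bounds gives $\Psi\le(\sigma+2)\Lambda(\rho)\Phi$, and Lemmas 1 and 2 give the cost bound. The linear program has polynomial size, and by (1) so does the dynamic program. ∎

## Appendix D: Proof of Theorem 2

*The instance.* Put $c=1$, $R=n^3$ and $B=n^2R^{n+1}$. Every link has travel time one and is either a *feeder* into the central hub or a *trunk* out of it. Offsets $0$ on feeders and $1$ on trunks give $\sigma=0$. Below, times on a trunk are read on its own clock.

For each word $w\in\{1,\dots,n\}^n$, there is a trunk with benefit $B$ and a time

$$t_w=\sum_{j=1}^nw_jR^j.$$

A *$j$-line* is a set of $n$ words that differ only in coordinate $j$. For each $j$-line, there are $m_j=R^{n+1-j}$ feeders with benefit $b_j=n^2R^j$. Note that

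$$m_jb_j=B,\qquad nb_j=R^{j+1},\qquad m_j\ge n.$$

For each word $w$ on its line, a feeder receives a Poisson number of trucks with mean one at time $t_w$. Each of these trucks continues on trunk $w$ with probability $1/n$ and otherwise exits. All counts and choices are independent, so the route counts are independent Poisson variables. The horizon $T=R^{n+1}$ suffices.

*With route information.* Release every continuing truck at once on both links. Release the other trucks at the last arrival time of their feeder. A feeder of a $j$-line then carries at most two platoons in expectation, and its expected waiting time is at most $n\cdot nR^j=b_j$. Each trunk carries at most one platoon. There are $n^n$ lines and $n^n$ trunks, so

$$J^*\le4n^nB.\tag{2}$$

*Without route information.* Fix a route-blind policy and a pair $(w,j)$. Consider the $m_j$ feeders of the $j$-line through $w$. On each one that receives a truck at $t_w$, mark one such truck without regard to its route. The number $F$ of marked trucks has mean $(1-\mathrm e^{-1})m_j$. Charge the following costs to $(w,j)$:

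- the platoons on these feeders during $[t_w,t_w+R^j)$;
- the platoons on trunk $w$ during $[t_w+R^j,t_w+R^{j+1})$;
- the waiting of the marked trucks.

No cost is charged to two pairs.

Let $A$ be the number of marked trucks not released before $t_w+R^j$, and let $N$ count those among them that continue. The event that a given set of marked trucks is exactly the unreleased set does not depend on the routes of those trucks, since the policy has not observed them. Given $A$, the variable $N$ is therefore binomial with parameters $A$ and $1/n$.

If trunk $w$ has no platoon in the charged interval, each of these $N$ trucks waits at least $R^{j+1}=nb_j$ in total. The charge is thus at least

$$b_j(F-A)+b_j\min\{m_j,nN\}.$$

We have $\min\{m_j,x\}\ge x-x^2/(4m_j)$ and $\mathrm E[(nN)^2\mid A]\le A^2+nA\le2m_jA$. Hence the minimum has conditional mean at least $A/2$, and the expected charge is at least $b_j\mathrm E[F]/2=(1-\mathrm e^{-1})B/2$.

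There are $n^{n+1}$ pairs. With (2), this gives $J/J^*\ge(1-\mathrm e^{-1})n/8\ge n/13$. ∎

## Appendix E: Proof of Theorem 3

At each hub, subtract from the time the travel time from hub 1. A plan is then feasible if its times start no earlier than the entry time and do not decrease along the corridor. Splitting the corridor if necessary, assume $l_h<1$ for $h<H$. Put $q_h=\prod_{a<h}(1-l_a)$, so that $q_{H+1}=0$.

A *type* $i$ is an entry hub $a_i$ with an entry time $t_i$. Its *weight* $\omega_i$ is its mean number of trucks divided by $q_{a_i}$. Its mean on a link $h\ge a_i$ is then $q_h\omega_i$. We write $\omega(\cdot)$ for the total weight of a set of types.

### 1) Blocks and markers

Block $k\ge0$ consists of the hubs $h$ with $4^{-k-1}<q_h\le4^{-k}$ and their outgoing links. Fix a nonempty block, and omit its index where no confusion arises. Regard benefits as lengths, and let $B$ be the length of the block.

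Types that enter in earlier blocks are *old* and form class $0$. Types that enter in this block are *new*. A new type is in class $\ell\ge1$ if its distance to the end of the block lies in $(2^{-\ell}B,2^{1-\ell}B]$. Put

$$D_\ell=2^{-\ell-1}B/c,\qquad\alpha_k=\tfrac3{16}4^{-k}.$$

Let $\mu_\ell(t)$ be $\alpha_k$ times the weight of the class-$\ell$ types with entry time $t$.

Each class has a set of markers $Y_\ell$. Starting from $y'=-\infty$, the marker after $y'$ is the least integer $y>y'$ with

$$\sum_{y'<t\le y}\mu_\ell(t)\min\{1,(y+1-t)/D_\ell\}\ge1.\tag{3}$$

Stop when there is none. The remaining $\mu_\ell$-mass is then below one, and we let $n_\ell$ be $|Y_\ell|$ plus this mass. Let $y_\ell(t)$ be the first marker at or after $t$, or $\infty$ if there is none. Minimality in (3) gives

$$\sum_t\mu_\ell(t)\min\{D_\ell,\,y_\ell(t)-t\}\le D_\ell n_\ell.\tag{4}$$

Put $u_\ell(t)=\min\{y_\ell(t),\,t+\lfloor D_\ell\rfloor\}$, which is nondecreasing in $t$. Call a type of class $\ell$ *far* if $y_\ell(t_i)-t_i>D_\ell$. By (4), the far types of class $\ell$ weigh at most $n_\ell/\alpha_k$.

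### 2) Lower bound

Let $\Gamma$ be the sum of $cD_\ell n_\ell$ over all nonempty blocks and all classes. We claim that

$$\Gamma\le2\kappa J^*.\tag{5}$$

First, every sum $N$ in Assumption 1 satisfies

$$\mathrm E[\min\{1,N\}]\ge\min\{1,\mu\}/(2\kappa).\tag{6}$$

To see this, scale the weights down until $\mu\le1$, and take expectations in $\min\{1,N\}\ge N/\kappa-N^2/(4\kappa^2)$.

For a truck with last link $h$, let $\gamma_k$ be the fraction of $(q_{h+1},q_h]$ that lies in $(4^{-k-2},4^{-k-1}]$. Then $\sum_k\gamma_k\le1$. If a truck enters in block $k$ or earlier and has $\gamma_k>0$, it travels to the end of block $k$. For such a type $i$, memorylessness shows that the expected sum of $\gamma_k$ over its trucks is $\alpha_k\omega_i$.

Assign to class $\ell$ the piece of road at distances in $(2^{-\ell-1}B,2^{-\ell}B]$ from the end of the block. These pieces are disjoint and have lengths $cD_\ell$. Let $h$ be a link that overlaps the piece in positive length. Every class-$\ell$ truck with $\gamma_k>0$ uses $h$.

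In a marker interval $(y',y]$, either $h$ carries a platoon, or each such truck that enters at $t\in(y',y]$ waits at least $y+1-t$. After the last marker, any such truck forces a platoon. Apply (6) in each interval with the weights $\gamma_k\min\{1,(y+1-t)/D_\ell\}$, and after the last marker with the weights $\gamma_k$. By (3), the clairvoyant schedule satisfies

$$\mathrm E\Big[cD_\ell\cdot(\text{platoons on }h)+c\sum_{\text{class-}\ell\text{ trucks}}\gamma_k\cdot(\text{waiting time})\Big]\ge\frac{cD_\ell n_\ell}{2\kappa}.$$

Average over $h$ in proportion to its overlap with the piece, and sum over classes and blocks. No cost is counted more than once, which proves (5).

### 3) Forward pass

For the types entering in blocks up to $k$, we construct a linear order $\prec$ and integer deadlines $U_i^k\ge t_i$ that do not decrease along $\prec$. Each order extends the previous one. Let $W_k[s,s']$ be the weight of these types with entry time in $[s,s']$. We maintain

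$$\omega\{i:\ j\prec i,\ t_i<t_j\}\le W_k[t_j,U_j^k]\qquad\text{for every }j.\tag{7}$$

We say that $j$ *overtakes* the types on the left. Empty blocks change nothing.

For an old type, put

$$\hat t_i=\max\{t_j:j\text{ old},\ j\preceq i\},\qquad U_i^k=\max\{U_i^{k-1},\,u_0(\hat t_i)\}.$$

For a new type of class $\ell$, put $\hat t_i=t_i$ and $p_i=\min\{u_0(t_i),u_\ell(t_i)\}$. Define

$$O(s)=\omega\{i\text{ old}:t_i\le s<U_i^k\}+\omega\{i\text{ new}:t_i\le s<p_i\},$$

$$\psi(t)=\min\{U_j^k:j\text{ old},\ t_j\ge t\},$$

with $\min\emptyset=\infty$. The function $\psi$ is nondecreasing, and $\psi(t_i)\ge u_0(t_i)\ge p_i$ for new $i$. For a new type, let $U_i^k$ be the least integer $s\ge p_i$ such that

$$s=\psi(t_i)\qquad\text{or}\qquad W_k[t_i,s]\ge O(s).$$

This exists because $O(s)=0$ for large $s$. Order all types lexicographically by $(U_i^k,\hat t_i)$. Both keys are nondecreasing along the old order, so ties can be broken to preserve it.

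*Proof of (7).* If $j$ is old, every new $i$ with $t_i<t_j$ has $U_i^k\le\psi(t_i)\le U_j^k$ and $\hat t_i<\hat t_j$. So $j$ overtakes no new type, and (7) is inherited. Now let $j$ be new, and put $s=U_j^k$.

Suppose $s=\psi(t_j)$. Let $j'$ be the first old type with $t_{j'}\ge t_j$, so that $U_{j'}^k=s$. New types with $t_i<t_j$ and old types before $j'$ all have deadlines at most $s$ and $\hat t_i<t_j$, so they precede $j$. Every type overtaken by $j$ is therefore overtaken by $j'$. Their weight is at most $W_k[t_{j'},s]\le W_k[t_j,s]$.

Suppose instead $s<\psi(t_j)$, so that $W_k[t_j,s]\ge O(s)$. An old type with $U_i^k\le s$ has $\hat t_i<t_j$ and precedes $j$. A new type with $t_i<t_j$ and $p_i\le s$ has $W_k[t_i,s]\ge O(s)$. Hence $U_i^k\le s$, and it also precedes $j$. All types overtaken by $j$ are thus counted in $O(s)$, which proves (7).

*Total delay.* Put

$$I_k(s)=\omega\{i:t_i\le s<U_i^k\},\quad S(s)=\omega\{i\text{ old}:t_i\le s<u_0(t_i)\},\quad L(s)=\omega\{i\text{ new}:t_i\le s<p_i\}.$$

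A new type with $p_i\le s<U_i^k$ has $W_k[t_i,s]<O(s)$. Taking the earliest such type bounds their total weight by $O(s)$. Hence $I_k(s)\le2O(s)$.

Next consider the old types with $U_i^{k-1}\le s<U_i^k$. Those with $u_0(t_i)>s$ weigh at most $S(s)$. Any others are overtaken by the first old type $j$ with $u_0(t_j)>s$, and then $U_j^{k-1}\le s$. By (7), they weigh at most $W_{k-1}[t_j,s]\le S(s)$. Therefore

$$I_k(s)\le2\big(I_{k-1}(s)+2S(s)+L(s)\big).$$

Write $I_k=\sum_sI_k(s)=\sum_i\omega_i(U_i^k-t_i)$, with $I_{-1}=0$. By (4),

$$I_k\le2I_{k-1}+2F_k,\qquad\text{where }\ \alpha_kF_k=2D_0n_0+\sum_{\ell\ge1}D_\ell n_\ell,$$

and $F_k=0$ for empty blocks. It follows that $\sum_k4^{-k}I_k\le4\sum_k4^{-k}F_k$.

In expectation, at most $4^{-k}\omega_i$ trucks of type $i$ reach block $k$. Any plan that releases type $i$ by time $U_i^k$ throughout each block $k$ thus has expected waiting time at most

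$$\sum_{k\ge0}4^{-k}(I_k-I_{k-1})=\frac34\sum_{k\ge0}4^{-k}I_k\le16\sum_k\alpha_kF_k.\tag{8}$$

Its waiting cost is consequently at most $32\Gamma$.

### 4) Backward pass

Choose numbers $\epsilon_i\in(0,1)$ that increase strictly along the final order, and put $\tilde U_i^k=U_i^k+\epsilon_i$. In every block, $i\prec j$ if and only if $\tilde U_i^k<\tilde U_j^k$. We allow real departure times for now and call $[t_i,\tilde U_i^k]$ the *window* of $i$.

Process the nonempty blocks from last to first. In each, we construct a finite set $Z$ that meets the window of every old type. An old type uses the latest point $z_i$ of $Z$ in its window on all links of the block. A superscript $+$ refers to the next nonempty block, in which all present types are old. For the last block, take $z_i^+=\tilde U_i^+=\tilde U_i$ and let $Z^+$ be the set of these values.

*Candidate times.* For old $i$, put $\eta_i=\min\{\tilde U_i,z_i^+\}$, and let $E$ be the set of these values. We claim that $\eta_i$ is the latest point of $E$ in the window of $i$.

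Suppose that $\eta_i<\eta_j\le\tilde U_i$. Then $z_i^+=\eta_i<z_j^+$. The choice of $z_i^+$ gives $\tilde U_i\le\tilde U_i^+<z_j^+\le\tilde U_j^+$. Hence $i\prec j$, so also $\tilde U_i<\tilde U_j$. This gives $\eta_j>\tilde U_i$, a contradiction.

In particular, $\eta_i$ is nondecreasing along $\prec$. Moreover, any $Z\subseteq E$ that meets all old windows gives $z_i\le z_i^+$, as feasibility requires.

*Old types.* Call $y$ and $y-D_0$, for $y\in Y_0$, *anchors*. A *zone* is an interval $(y',y-D_0)$, where $y'<y$ are consecutive in $Y_0\cup\{\pm\infty\}$. An old type is far exactly when it enters in a zone. Call an old type *stray* if its window contains no anchor. Since $U_i^k\ge u_0(t_i)$, a stray type is far, and its window lies inside one zone.

For each anchor, reserve the nearest point of $E$ on each side, allowing equality. For each zone with a finite left end that contains a stray window, reserve $\eta_j$ for its first stray type $j$. This reserves at most $5|Y_0|$ times on every link of the block.

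Let $Z$ consist of these times and the values $\eta_j$ of all stray types. A window that contains an anchor also contains a point of $E$, and hence a reserved neighbor of that anchor. So $Z$ meets every old window.

Suppose $z_i$ is not reserved. Then $z_i=\eta_{j'}$ for a stray type $j'$ in some zone $Q$. Either $t_i\in Q$, or $t_i$ is at most the left end of $Q$. In the second case, let $j$ be the first stray type of $Q$. Since $\eta_j$ is reserved, $\eta_j<\eta_{j'}$. The claim above gives $\tilde U_j<\eta_{j'}\le\tilde U_i$, so $j$ overtakes $i$. By (7), the types in this case weigh at most $W_{k-1}[t_j,U_j^{k-1}]$, which is at most the old weight entering in $Q$.

The unreserved old types therefore weigh at most twice the far old types, that is, at most $2n_0/\alpha_k$. On this block $q_h\le\frac{16}3\alpha_k$, and $B=2cD_0$. So the old types contribute at most $(10+\frac{64}3)cD_0n_0$ to the link terms of $\Psi$.

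*New types.* A new type also uses one time on all its links in the block. In class $\ell$, these links lie in a final part of the block with total benefit at most $4cD_\ell$.

A far type departs at $t_i$ without a reservation. The far types of class $\ell$ contribute at most $\frac{64}3cD_\ell n_\ell$.

For any other new type, $D_\ell\le D_0$ implies that $p_i$ is a marker in $Y_0\cup Y_\ell$. This type departs at $\min\{p_i,z_i^+\}$. Since $p_i\le\tilde U_i^+$, that time is either $p_i$ or the last point of $Z^+$ before $p_i$. Two reserved times per marker suffice. They cost at most $4cD_0$ for each marker in $Y_0$, and at most $8cD_\ell$ for each marker in $Y_\ell$.

### 5) Total cost

The plan is feasible, and each type departs within its window in every block. Round all planned and reserved times down to integers, and cap them at the latest entry time. This preserves feasibility, does not increase the link terms, and makes the plan meet the deadlines $U_i^k$.

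The link terms of $\Psi$ total at most $(14+\frac{64}3)\Gamma\le36\Gamma$. With (8) and (5),

$$\Psi\le68\Gamma\le136\kappa J^*.$$

Lemma 1 turns the plan into a timetable. There are at most $HT$ types and $H$ nonempty blocks, and the markers can be found by binary search, so every step takes polynomial time. ∎
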